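# Minimax-Optimal Stacking for Privacy-preserving Transfer Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo et al. (2018) transfer knowledge between two private datasets by training models on groups of features and combining them by stacking. Their main theorem gives pure differential privacy to both datasets, and they leave the learning guarantee of the stack open. We keep their privacy guarantee and supply a learning guarantee that is optimal up to absolute constants for the stacking stage.

Suppose that $M$ models are stacked using $n$ records and budget $\epsilon\le1$, and let $N=n\epsilon$. Against the best mixture of the models, the minimax excess logarithmic loss is of order $M/N$ for $M\le\sqrt N$, and $\sqrt{\log(1+M/\sqrt N)/N}$ for larger $M$. Against the best single model, it is of order $(\log M/N)\log(2+\min\{M,N/\log M\})$. Both rates are capped at one. The models may be misspecified and arbitrarily overconfident. One algorithm attains both rates, and it can be run in polynomial time except when $\sqrt N\ll M\le N^{1/2+o(1)}$.

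## 1 Introduction

A small hospital can often predict better by using models trained at a large one. Both hold sensitive records, so every released model must protect the patients behind it. The small hospital must also decide, from its own few records, how much to trust each model.

The PPTL-FS method of Guo et al. (2018) has two levels. Level 0 trains private logistic regressions on $K$ feature groups, first at the source and then, by hypothesis transfer, at the target. Level 1 combines their predictions with another private logistic regression. Theorem 5 of that paper states that the procedure is private for both parties. Accuracy is analyzed only for the separate level-0 models. The later version (Yao et al. 2019) also leaves a guarantee for the whole stack as future work.

We provide this guarantee with a new level-1 learner. For $M\ge2$ and $N\ge1$, define

$$\psi(M,N)=\begin{cases}M/N,&M\le\sqrt N,\\ \min\Big\{1,\sqrt{\log(1+M/\sqrt N)/N}\Big\},&M>\sqrt N,\end{cases}$$

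$$\phi(M,N)=\min\Big\{1,\ \frac{\log M}{N}\log\Big(2+\min\Big\{M,\frac N{\log M}\Big\}\Big)\Big\}.$$

Our contributions are the following.

- With the same privacy budgets as PPTL-FS, the final model is within $O(\psi)$ of the best mixture of level-0 models and within $O(\phi)$ of the best single one (Theorem 7). Nothing is assumed about the relation between source and target.
- No private level-1 learner improves either rate by more than a constant (Theorem 8). Thus competing with the best single model can cost an unbounded factor more than it does without privacy, even at $\epsilon=1$.
- A polynomial-time version attains $\phi$ for all $M$. It attains $\psi$ when $M=O(\sqrt N)$, or when $M\ge N^{1/2+c}$ for a fixed $c>0$.

Section 2 reviews earlier work, Section 3 develops the method, Section 4 gives the lower bounds, and Section 5 concludes. Proofs are in the Appendix.

**Notation.** A record is $z=(\mathbf x,y)$ with $y\in\{\pm1\}$. A *model* is a measurable function $p(z)\in[0,1]$ with $p(\mathbf x,1)+p(\mathbf x,-1)=1$. Its risk under the target distribution $P$ is $L(p)=-\mathbb E_z\log p(z)$. For $p(z)=1/(1+e^{-y\mathbf w^\top\mathbf x})$ this is the usual logistic risk.

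The level-0 models are $p_1,\dots,p_M$, and $p_0\equiv1/2$. For a probability vector $\boldsymbol\theta$ on $\{0,\dots,M\}$, put $p_{\boldsymbol\theta}=\sum_k\theta_kp_k$. The letters $C,c$ denote positive absolute constants that may change between lines. Running times count real arithmetic operations and model evaluations.

## 2 Related Works

**1. Differential Privacy.** We use the pure notion throughout.

**Definition 1** (Dwork et al. 2006). *An algorithm $\mathcal A$ is $\epsilon$-differentially private ($\epsilon$-DP) if $\Pr[\mathcal A(\mathcal D)\in E]\le e^\epsilon\Pr[\mathcal A(\mathcal D')\in E]$ for every event $E$, whenever $\mathcal D'$ is obtained from $\mathcal D$ by replacing one record.*

We need the standard guarantees of the exponential mechanism.

**Proposition 1** (McSherry and Talwar 2007). *Draw one of $J$ candidates with probability proportional to $e^{\lambda s_j}$. Its expected score is at least $\max_js_j-(\log J)/\lambda$. If replacing a record changes every score by at most $\Delta$, the draw is $2\lambda\Delta$-DP.*

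The next result is used only for running times.

**Proposition 2** (Bassily, Smith, and Thakurta 2014; Mangoubi and Vishnoi 2022). *Let $f$ be concave and $G$-Lipschitz on the $M$-dimensional simplex. With an expected $\mathrm{poly}(M,G)$ operations and evaluations of $f$, one can sample from a density that is everywhere within a factor $e^{\pm1/10}$ of the density proportional to $e^f$.*

**2. Privacy-preserving Transfer Learning.** PPTL-FS combines private logistic regression (Chaudhuri, Monteleoni, and Sarwate 2011) with hypothesis transfer (Kuzborskij and Orabona 2013). We need one fact about its level-0 routine, PLR-FS, with the noise calibrated as in Yao et al. (2019).

**Proposition 3** (Guo et al. 2018; Yao et al. 2019). *With public feature groups and importances, and any fixed 1-strongly convex quadratic regularizers, PLR-FS with budget $\epsilon$ releases its $K$ models under $\epsilon$-DP.*

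**3. Aggregation.** Tsybakov (2003) found the optimal non-private aggregation rates for regression. They are $\psi(M,n)$ against mixtures and $(\log M)/n$ against single models. For logarithmic loss, the progressive mixture rule is within $(\log M)/(n+1)$ of the best of $M$ arbitrary models (Yang 2000; Catoni 2004). Li and Barron (1999) fit mixtures greedily, with constants that depend on likelihood ratios.

**4. Private Selection and Optimization.** Private hypothesis selection (Bun et al. 2019) competes with the best candidate in total variation, up to a multiplicative constant. Private optimization over the simplex (Talwar, Thakurta, and Zhang 2015; Asi et al. 2021) depends logarithmically on $M$, but requires Lipschitz and smoothness bounds that the logarithmic loss of a mixture lacks. To our knowledge, the private minimax rates for our two problems were not known.

The closest work in technique is on private set cover. Gupta et al. (2010) showed that repeated exponential mechanisms need not pay for composition when each record's total gain is bounded. Ghazi et al. (2024) obtained pure privacy from this one-sided bound by subsampling. Our privacy proof uses both ideas.

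## 3 The Proposed Approach

Section 3.1 explains where direct methods fall short. Sections 3.2 and 3.3 give two building blocks, and Section 3.4 applies them to transfer learning. Until then the models are fixed, $\mathcal D$ has $n$ records, $\epsilon\le1$ and $N=n\epsilon\ge1$. Risk bounds assume that the records are i.i.d. from $P$. Privacy holds for all datasets.

### 3.1 First Attempt: Flooring the Probabilities

A logistic level-1 model may be unable to reproduce its own inputs. Suppose that every level-0 model is exact and predicts $0.6$, $0.7$ and $0.99$ on three equally likely points. The logits are not an affine function of these probabilities or of the predicted labels, so a positive excess risk remains at every sample size.

Mixtures avoid this problem, but their loss is unbounded. The natural repair is to fix $\alpha\in(0,1]$ and work with

$$u_k=p_k+\alpha,\qquad u_{\boldsymbol\theta}=\sum_k\theta_ku_k,\qquad \mathcal U=\{u_{\boldsymbol\theta}\},\qquad F(g)=-\mathbb E_z\log g(z).$$

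Functions in $\mathcal U$ take values in $[\alpha,2]$. If $g>0$ and $g(\mathbf x,1)+g(\mathbf x,-1)\le1+2\alpha$, normalizing over the labels gives a model $[g]$, and

$$L([g])\le F(g)+2\alpha,\qquad F(u_{\boldsymbol\theta})\le L(p_{\boldsymbol\theta}).\tag{1}$$

Two problems remain.

(A). The Lipschitz constant is of order $1/\alpha$. A generic bound containing both $\alpha$ and $1/(\alpha\sqrt n)$ is never better than $n^{-1/4}$.

(B). The exponential mechanism on sparse mixtures enumerates exponentially many candidates. It also pays the range $\log(1/\alpha)$ of the loss in its sensitivity.

**Overview of proposed method.** We improve the mixture in rounds. Within a round, a record is ignored while its likelihood exceeds a fixed multiple of its starting value. Its total influence is then bounded by an absolute constant, however many selections the round makes. We measure progress by an expected likelihood ratio, which controls both the risk and the effect of the ignored records.

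### 3.2 Building Block: Competing with the Best Mixture

Set $H=2^{16}$ and $T=\lceil C_0/\alpha\rceil$. Here $C_0$ is a large absolute constant. A small absolute constant $\beta\le1/100$ is fixed in the Appendix.

**Algorithm 1** ROUND$(S,g_0)$, for a multiset $S$ of records and $g_0\in\mathcal U$.

*Greedy version.* Put $\eta=8/T$. For $t=1,\dots,T$:

1. Define $a_t(k,z)=\eta\,\dfrac{u_k(z)}{g_{t-1}(z)}\,\mathbf 1[g_{t-1}(z)\le Hg_0(z)]$.
2. Draw $k_t\in\{0,\dots,M\}$ with probability proportional to $\exp\big(\beta\sum_{z\in S}a_t(k,z)\big)$.
3. Set $g_t=(1-\eta)g_{t-1}+\eta u_{k_t}$.

Return the average of $g_0,\dots,g_{T-1}$.

*Grid version.* Define
$$g_{\boldsymbol\theta}=(g_0+8u_{\boldsymbol\theta})/9,\qquad h(\boldsymbol\theta,z)=\log\min\{g_{\boldsymbol\theta}(z)/g_0(z),H\}.$$
Among probability vectors whose entries are multiples of $1/T$, draw $\boldsymbol\theta$ with probability proportional to $\exp\big(\beta\sum_{z\in S}h(\boldsymbol\theta,z)\big)$. Return $g_{\boldsymbol\theta}$.

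*Continuous version.* Use the same weights as a density on the whole simplex, and sample by Proposition 2.

**Algorithm 2** MIX$(\mathcal D,\epsilon,\alpha)$.

1. Put $R=\lceil\log_2(2/\alpha)\rceil$, $\gamma=\tanh(\epsilon/2)$ and $g=u_0$.
2. For $r=1,\dots,R$, take the next $\lfloor n2^{r-R-1}\rfloor$ records. Put each into $S_r$ independently with probability $\gamma$, and set $g\leftarrow\mathrm{ROUND}(S_r,g)$.
3. Return $g$.

**Proposition 4.** *Algorithm 2 is $\epsilon$-DP with any version of Algorithm 1.*

**Proposition 5.** *For the output of Algorithm 2, $\mathbb E L([g])-\inf_{\boldsymbol\theta}L(p_{\boldsymbol\theta})$ is bounded as follows.*

| Version | $\alpha$ | Bound | Time |
|---|---|---|---|
| Grid | $\psi(M,N)$ | $C\psi(M,N)$ | enumeration of the grid |
| Greedy | $\min\{1,\sqrt{\log M/N}\}$ | $C\sqrt{\log M/N}$ | $O(Mn^{3/2})$ |
| Continuous | $1/N$ | $CM/N$ | expected $\mathrm{poly}(M,n)$ |

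The model $[g]$ is itself a mixture of $p_0,\dots,p_M$.

### 3.3 Building Block: Competing with the Best Single Model

Consider positive functions $f_1,\dots,f_J$ with $|\log(f_i/f_j)|\le\Lambda$ everywhere, where $\Lambda\ge1$. Put
$$D_{ij}=\log\frac{f_i+f_j}{2\sqrt{f_if_j}},$$
and write $\hat{\mathbb E}$ for the sample average. The following is a private form of star and $Q$-aggregation (Audibert 2007; Lecué and Rigollet 2014).

**Algorithm 3** PAIR$(\mathcal D,\epsilon,\{f_j\})$.

1. Put $\lambda=n\epsilon/(12\Lambda)$.
2. Draw an index $a$ with weights $\exp(\lambda\hat{\mathbb E}\log(f_j/f_1))$.
3. Draw an index $b$ with weights $\exp(\lambda\hat{\mathbb E}[\log(f_j/f_a)+D_{aj}])$.
4. Return $(f_a+f_b)/2$.

Its error is proportional to $\Lambda$. Flooring gives a good enough $\Lambda$ when $M$ is large. When $M$ is small, we first clip the models around the output of Algorithm 2. This gives the procedure SELECT, which uses the first case that applies.

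- If $N\le8\log M$, return $p_0$.
- If $M\ge N/\log M$, put $\alpha=(\log M)/N$. Run PAIR on $u_0,\dots,u_M$ with $\Lambda=\log(1+1/\alpha)$, and normalize.
- Otherwise put $\alpha=1/N$, and obtain $g$ from the continuous MIX on half of the data. On the other half, run PAIR with $\Lambda=\log(64M^3)$ on $g$ and the functions
$$f_k=\min\{(1-1/M)u_k+g/M,\ 64M^2g\},\qquad 0\le k\le M.$$
Then normalize.

**Proposition 6.** *SELECT is $\epsilon$-DP and runs in expected polynomial time. Its output $\bar p$ satisfies $\mathbb EL(\bar p)\le\min_{0\le k\le M}L(p_k)+C\phi(M,N)$.*

### 3.4 Proposed Transfer Approach

**Algorithm 4** Private transfer with optimal stacking.

*In the source domain:*

1. Run PLR-FS on $\mathcal D_s$ with budget $\epsilon_s$, and release the $K$ models.

*In the target domain:*

2. Split $\mathcal D_t$ into halves $\mathcal D_{t0}$ and $\mathcal D_{t1}$, without looking at the records.
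3. Run PLR-FS on $\mathcal D_{t0}$ with budget $\epsilon_t$, regularizing towards the source models as in PPTL-FS. Let $p_1,\dots,p_M$ be all $M=2K$ source and target models.
4. Run the grid version of MIX on half of $\mathcal D_{t1}$ with budget $\epsilon_t$, and put $p_{M+1}=[g]$.
5. Run SELECT with budget $\epsilon_t$ on the other half, for the models $p_1,\dots,p_{M+1}$. Release its output $\bar p$ and all these models.

If $|\mathcal D_{t1}|\epsilon_t<8$, replace steps 4 and 5 by $\bar p=p_0$.

**Algorithm Analysis.**

**Theorem 7.** *Let $\epsilon_t\le1$ and $N=|\mathcal D_{t1}|\epsilon_t\ge1$. The entire output of Algorithm 4 is $\epsilon_s$-DP with respect to $\mathcal D_s$ and $\epsilon_t$-DP with respect to $\mathcal D_t$.*

*Suppose the target records are i.i.d. from $P$ and independent of $\mathcal D_s$. Then, conditionally on the level-0 models,*

$$\mathbb EL(\bar p)\le\min\Big\{\inf_{\boldsymbol\theta}L(p_{\boldsymbol\theta})+C\psi(M,N),\ \ \min_{0\le k\le M}L(p_k)+C\phi(M,N)\Big\}.$$

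*If step 4 uses whichever of the greedy and continuous versions has the smaller bound, steps 4 and 5 take expected polynomial time. The inequality then holds with $\psi$ replaced by $\min\{1,M/N,\sqrt{\log M/N}\}$.*

The theorem remains true for any private level-0 learners, since the proof uses only their privacy.

It also turns a guarantee for one feature group into a guarantee for the whole procedure. Suppose some level-0 model has risk at most $\rho$ with probability $1-\delta$, which is the form of Proposition 4 in Guo et al. (2018). Since $L(p_0)=\log2$, we get $\mathbb EL(\bar p)\le\rho+\delta\log2+C\phi(M,N)$. The algorithm need not know which group this is.

## 4 Optimality

**Theorem 8.** *Let $M\ge2$, $\epsilon\le1$ and $N=n\epsilon\ge1$. For each statement below there are an input space and $M$ models with the following property. For every $\epsilon$-DP learner that uses $n$ records and outputs an arbitrary model $\bar p$, some distribution $P$ satisfies the statement.*

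*(i)* $\mathbb EL(\bar p)\ge\inf_{\boldsymbol\theta}L(p_{\boldsymbol\theta})+c\,\psi(M,N)$.

*(ii)* $\mathbb EL(\bar p)\ge\min_kL(p_k)+c\,\phi(M,N)$.

The two problems therefore respond differently to privacy. Against mixtures, the rate is Tsybakov's with $n$ replaced by $n\epsilon$. Against single models, this substitution is too optimistic. For $M=n$ and $\epsilon=1$, the private rate is $(\log n)^2/n$, whereas $(\log n)/n$ is attainable without privacy.

## 5 Conclusion and Future Works

We gave a learning guarantee for private transfer by stacking, and determined both minimax rates of its level-1 stage. The lower bounds concern that stage only, and do not say that feature splitting is the best way to build level-0 models. Our bounds hold in expectation, the constants are large, and we report no experiments.

Two questions remain. One is to attain $\psi$ in polynomial time when $\sqrt N\ll M\le N^{1/2+o(1)}$, where our efficient method loses a factor $O(\sqrt{\log N})$. The other is to find the rates under $(\epsilon,\delta)$-DP.

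## Appendix

### A The measure of progress

Let $u^*=u_{\boldsymbol\theta^*}$ minimize $F$ on $\mathcal U$. Differentiating towards any $g\in\mathcal U$ gives $\mathbb E_z[g/u^*]\le1$, the optimality condition for log-optimal portfolios (Bell and Cover 1980). Taking $g=u_0\ge1/2$ gives $\mathbb E_z[1/u^*]\le2$. Define

$$V(g)=\mathbb E_z\frac{u^*}g-1,\qquad \chi(g)=\frac g{u^*}+\frac{u^*}g-2,\qquad d(g)=\frac g{u^*}-1-\log\frac g{u^*}.$$

The functional $V$ is convex, and $\chi(g)$ and $d(g)$ are nonnegative functions of $z$. For $g\in\mathcal U$,

$$\mathbb E_z\chi(g)\le V(g),\qquad \mathbb E_zd(g)\le F(g)-F(u^*)\le V(g),\qquad \mathbb E_z\frac\alpha g\le4\alpha+V(g).\tag{2}$$

The first two statements follow from $\mathbb E_z[g/u^*]\le1$ and $\log s\le s-1$. For the third, use $\alpha/g\le(\alpha/u^*)(2+\chi(g))\le2\alpha/u^*+\chi(g)$.

For every $B\ge4$ we also have, pointwise,

$$\frac{u^*}g\,\mathbf 1[g>Bg_0]\le\frac4B\big(\chi(g_0)+\chi(g)\big).\tag{3}$$

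To see this, suppose $g>Bg_0$. If $u^*\ge2g_0$, then $u^*/g\le u^*/(Bg_0)$ and $u^*/g_0\le4\chi(g_0)$. Otherwise $u^*/g<2/B\le1/2$, so $\chi(g)\ge1/2$.

### B One round

Fix $g_0$. This section treats the greedy and grid versions, for any integer $T\ge C_0/\alpha$. Let $Q_S$ be the law of the draws made on input $S$, and let $\mathbb E_S$ be expectation under $Q_S$.

In the greedy version, $\langle\cdot\rangle$ denotes the average over $g\in\{g_0,\dots,g_{T-1}\}$, and $g_+=g_T$. In the grid version, $\langle\cdot\rangle$ denotes evaluation at $g=g_{\boldsymbol\theta}$, and $g_+=g_{\boldsymbol\theta}$. In both versions the output is $\langle g\rangle$.

All these functions lie in $\mathcal U$ and are at least $e^{-9}g_0$, since $(1-\eta)^{8/\eta}\ge e^{-9}$ for $\eta\le1/9$. Define the following functions of the draws and of $z$:

$$X=8\Big\langle\frac{u^*}g-1\Big\rangle-\log\frac{g_+}{g_0},\qquad W=\chi(g_0)+\langle\chi(g)\rangle+d(g_+)+\frac\alpha{g_0}.$$

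Call $z$ *regular* if $u^*(z)\le2g_0(z)$. This does not depend on the draws. At a regular point,

$$\log^2(g_+/g_0)\le CW,\qquad X^2\le CW.\tag{4}$$

Indeed, $\log^2(u^*/g_0)\le\chi(g_0)$ always holds. Regularity gives $\log(g_+/u^*)\ge-10$, so $\log^2(g_+/u^*)\le Cd(g_+)$ by Taylor's theorem. Finally, $(u^*/g-1)^2=\chi(g)u^*/g\le2e^9\chi(g)$.

Put $\Gamma=T\log(M+1)$ for the greedy version and $\Gamma=9T\log(1+(M+1)/T)$ for the grid version. Write $S+z$ for $S$ with one more record $z$.

**Lemma 9.** *If $C_0$ is large enough, then for all $\beta\le1/100$, $S$ and $z$:*

*(a)* $Q_{S+z}\le e^{42\beta}Q_S$.

*(b)* $\mathbb E_S\sum_{z'\in S}\big(X(z')-W(z')/16\big)\le\Gamma/\beta$.

*(c) If $z$ is regular, then* $\mathrm{KL}(Q_S\|Q_{S+z})\le C\beta^2\,\mathbb E_SW(z)$.

*Proof.* We use two elementary facts. First, $\log(1+s)\ge s-s^2$ for $|s|\le1/2$. Second, if $Q'\propto e^\xi Q$ with $|\xi|\le1$, then

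$$\mathrm{KL}(Q\|Q')=\log\mathbb E_Qe^\xi-\mathbb E_Q\xi\le\mathbb E_Q\xi^2.\tag{5}$$

*Greedy version.* Fix $z$ and any sequence of draws. Write $a_t=a_t(k_t,z)$ and $b_t=\eta u_{k_t}/g_{t-1}$. Then $0\le a_t\le b_t\le2\eta/\alpha\le1/2$, and

$$g_t/g_{t-1}=1-\eta+b_t\ge(1-\eta)e^{b_t/2}.$$

Let $t'$ be the last step with $g_{t'-1}\le Hg_0$. Then $g_{t'}\le2Hg_0$, and $a_t=0$ for $t>t'$. Multiplying the displayed inequalities up to $t'$ gives the first bound below. The second follows from it because $a_t\le2e^9\eta/g_0$:

$$\sum_ta_t\le2(9+\log2H)\le42,\qquad \sum_ta_t^2\le\frac{84e^9\eta}{g_0}\le\frac{C}{C_0}W.\tag{6}$$

Adding $z$ tilts the conditional law of step $t$ by $e^{\beta a_t(k,z)}$, with a normalizing factor of at least one. The first bound in (6) therefore gives (a). The chain rule for KL divergence, (5) and the second bound give (c).

For (b), apply Proposition 1 at each step and compare with the $\boldsymbol\theta^*$-average of the scores. This gives $\mathbb E_S\sum_{z\in S}Z(z)\le\Gamma/\beta$, where

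$$Z=8\Big\langle\frac{u^*}g\mathbf 1[g\le Hg_0]\Big\rangle-\sum_ta_t.$$

By (3), the first term is at least $8\langle u^*/g\rangle-32W/H$. For the second,

$$\log\frac{g_T}{g_0}\ge\sum_t\log(1+a_t-\eta)\ge\sum_ta_t-8-\sum_ta_t^2-8\eta.$$

Using (6) and $8\eta\le16\eta/g_0$, we get $Z\ge X-(32/H+C/C_0)W\ge X-W/16$.

*Grid version.* Adding $z$ tilts the law by $e^{\beta h}$, where $-\log9\le h\le\log H$. This gives (a). Since $h^2\le\log^2(g_+/g_0)$, (4) and (5) give (c).

For (b), draw $\boldsymbol\theta\sim Q_S$, and then independent indices $I\sim\boldsymbol\theta$ and $J\sim\boldsymbol\theta^*$. The point $\boldsymbol\theta'=\boldsymbol\theta+(\mathbf e_J-\mathbf e_I)/T$ is again in the grid. For given $\boldsymbol\theta'$, $I=i$ and $J=j$, there is at most one predecessor $\boldsymbol\theta$, and it has $\theta_i\le\theta'_i+1/T$. Hence

$$\sum_{\boldsymbol\theta}\Pr[\boldsymbol\theta'\mid\boldsymbol\theta]\le\sum_{i,j}\theta_j^*\Big(\theta_i'+\frac1T\Big)=1+\frac{M+1}T.$$

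Jensen's inequality now gives

$$\beta\,\mathbb E\sum_{z\in S}\big(h(\boldsymbol\theta',z)-h(\boldsymbol\theta,z)\big)\le\log\mathbb E\frac{Q_S(\boldsymbol\theta')}{Q_S(\boldsymbol\theta)}\le\log\Big(1+\frac{M+1}T\Big).$$

It remains to show that $Z=9T\,\mathbb E_{I,J}[h(\boldsymbol\theta',z)-h(\boldsymbol\theta,z)]$ is at least $X-W/16$. Write $g=g_{\boldsymbol\theta}$ and $g_{\boldsymbol\theta'}=(1+s)g$, so that

$$s=\frac{8(u_J-u_I)}{9Tg},\qquad |s|\le\frac8{Tg_0}\le\frac8{C_0}\cdot\frac\alpha{g_0}\le\frac12.$$

Suppose first that $g\le Hg_0/2$. Neither value of $h$ is capped, so $Z\ge9T\,\mathbb E_{I,J}[s-s^2]$. Since $8u_{\boldsymbol\theta}=9g-g_0$,

$$9T\,\mathbb E_{I,J}s=8\Big(\frac{u^*}g-1\Big)+\frac{g_0}g-1\ge X.$$

Also $9T\,\mathbb E_{I,J}|s|\le8(u^*+u_{\boldsymbol\theta})/g\le8\chi(g)+25$. Therefore $9T\,\mathbb E_{I,J}s^2\le200W/C_0\le W/16$.

Suppose next that $g>Hg_0/2$. Put $s'=8u_I/(9Tg)$, so $s'\le1/2$ and $\mathbb E_Is'\le1/T$. The change in $h$ is at least $\log(1-s')\ge-2s'$, so $Z\ge-18$. On the other hand, (3) with $B=H/2$ gives

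$$X\le\frac{64}HW-8-\log\frac H2\le\frac W{16}-18.\qquad\square$$

We pass from the sample to $P$ by a leave-one-out argument, in the manner of Bousquet and Elisseeff (2002).

**Lemma 10.** *There is an absolute constant $\beta$ for which the following holds. Let $S$ be obtained from $m\ge0$ i.i.d. records by keeping each with probability $\gamma$. Then*

$$\mathbb EV(\langle g\rangle)\le\frac{V(g_0)}5+\alpha+\frac{\Gamma}{\beta\gamma(m+1)}.$$

*Proof.* We first show that, for all $S$ and $z$,

$$\mathbb E_SX(z)-\mathbb E_{S+z}X(z)\le C\beta\,\mathbb E_SW(z),\tag{7}$$

with $C$ independent of $\beta$. Note that $Q_{S+z}\le2Q_S$ by Lemma 9(a).

Let $z$ be regular. By Cauchy–Schwarz, the left side of (7) is at most

$$\Big(\sum(\sqrt{Q_S}-\sqrt{Q_{S+z}})^2\Big)^{1/2}\Big(\sum X^2(\sqrt{Q_S}+\sqrt{Q_{S+z}})^2\Big)^{1/2}\le\sqrt{6\,\mathrm{KL}(Q_S\|Q_{S+z})\,\mathbb E_SX^2},$$

where the sums run over the draws. Now (4) and Lemma 9(c) give (7).

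Otherwise $v=u^*/g_0>2$, and $v\le4\chi(g_0)$. The number $\bar X=9e^9v$ does not depend on the draws. Using $\log(g_+/u^*)\le1+d(g_+)$, we have

$$0\le\bar X-X\le9e^9v+9+d(g_+)+\log v\le CW.$$

By Lemma 9(a), the left side of (7) is at most $(e^{42\beta}-1)\mathbb E_S[\bar X-X]$. This proves (7). Fix $\beta\le1/100$ so that $C\beta\le1/8$ there.

Apply Lemma 9(b) to a subsample of $m+1$ i.i.d. records. By symmetry among these records,

$$(m+1)\gamma\;\mathbb E\big[\mathbb E_{S+z}[X(z)-W(z)/16]\big]\le\Gamma/\beta,$$

where $S$ is as in the statement and $z\sim P$ is independent of it. Combine this with (7) and $\mathbb E_{S+z}W\le2\mathbb E_SW$. For the actual run on $S$ and a fresh $z$, we obtain

$$\mathbb EX\le\tfrac14\mathbb EW+\frac\Gamma{\beta\gamma(m+1)}.$$

For fixed draws, (2) gives

$$\mathbb E_zX=8\langle V(g)\rangle+F(g_+)-F(g_0)\ge8\langle V(g)\rangle+\mathbb E_zd(g_+)-V(g_0),$$

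$$\mathbb E_zW\le2V(g_0)+\langle V(g)\rangle+\mathbb E_zd(g_+)+4\alpha.$$

Therefore
$$\tfrac{31}4\,\mathbb E\langle V(g)\rangle\le\tfrac32V(g_0)+\alpha+\frac{\Gamma}{\beta\gamma(m+1)}.$$
Convexity of $V$ finishes the proof. $\square$

### C Proofs of Propositions 4 and 5

**The continuous version.** For the exact continuous law, Lemma 9(a) holds with the same proof. As $T\to\infty$, the grid law converges weakly to this law, because $h$ is continuous in $\boldsymbol\theta$. The function $\boldsymbol\theta\mapsto V(g_{\boldsymbol\theta})$ is bounded and continuous, and $\Gamma\le9(M+1)$ for every $T$. By dominated convergence, Lemma 10 holds for the exact law with $\Gamma=9(M+1)$.

The exponent is concave and $O(n\sqrt M/\alpha)$-Lipschitz, so Proposition 2 applies. Its sampler changes the bound in Lemma 9(a) to $e^{42\beta+1/5}\le2$. Since $V\ge0$, it multiplies the bound in Lemma 10 by at most $e^{1/10}$.

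Thus all three versions satisfy $Q_{S+z}\le2Q_S$. Using $\gamma\ge\epsilon/3$, their output $g$ also satisfies

$$\mathbb EV(g)\le\frac{V(g_0)}4+C\Big(\alpha+\frac\Gamma{\epsilon(m+1)}\Big).\tag{8}$$

**Proof of Proposition 4.** Consider the round whose batch contains the record $z$ to be replaced. Fix the earlier outputs and the multiset $S$ of other retained records. The law of the round is $(1-\gamma)Q_S+\gamma Q_{S+z}$, which lies between $(1-\gamma)Q_S$ and $(1+\gamma)Q_S$ for every $z$.

Replacing $z$ therefore changes probabilities by a factor of at most $(1+\gamma)/(1-\gamma)=e^\epsilon$. Averaging over $S$ preserves this bound, and no other round reads the record. $\square$

**Proof of Proposition 5.** We iterate (8) over batches of geometrically varying size, as in the localization method of Feldman, Koren, and Talwar (2020). Initially $V(u_0)\le3$, and in round $r$ we have $m+1\ge n2^{r-R-1}$. The final $g$ therefore satisfies

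$$\mathbb EV(g)\le3\cdot4^{-R}+C\sum_{r=1}^R4^{r-R}\Big(\alpha+\frac{2^{R-r+1}\Gamma}N\Big)\le C\Big(\alpha+\frac\Gamma N\Big).\tag{9}$$

By (1) and (2), the excess risk of $[g]$ obeys the same bound. If $\alpha=1$, then $L([g])\le\log3$ and the claims are immediate. Otherwise, the greedy and continuous rows follow by substitution.

For the grid row with $M\le\sqrt N$, use $\Gamma\le9(M+1)$. For $M>\sqrt N$, put $l=\log(1+M/\sqrt N)$, so that $\alpha=\sqrt{l/N}$. Then

$$\log\Big(1+\frac{M+1}T\Big)\le\log(1+M\alpha)\le l+\log\max\{1,\sqrt l\}\le2l.$$

Hence $\Gamma/N\le Cl/(\alpha N)=C\alpha$.

A greedy round takes $O(TM(|S_r|+1))$ operations, and $T=O(\sqrt N)$. This gives the stated time. $\square$

### D Proof of Proposition 6

**Lemma 11.** *PAIR is $\epsilon$-DP, and its output $f$ satisfies $\mathbb EF(f)\le\min_jF(f_j)+C\Lambda(\log J)/(n\epsilon)$.*

*Proof.* We have $D_{ij}=\log\cosh(\frac12\log(f_i/f_j))\in[0,\Lambda/2]$. Both scores therefore have sensitivity at most $3\Lambda/n$, and each draw is $(\epsilon/2)$-DP.

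Let $o$ minimize $F(f_j)$, and put $Y_{ab}=\log(2f_o/(f_a+f_b))$. Expanding the definitions gives

$$Y_{ab}+\frac{D_{ab}+D_{ao}}2=\frac12\log\frac{f_o}{f_a}+\frac12\Big[\Big(\log\frac{f_o}{f_a}+D_{ao}\Big)-\Big(\log\frac{f_b}{f_a}+D_{ab}\Big)\Big].\tag{10}$$

The sample averages of the two terms on the right are half of the score gaps to $o$ in the two draws. By Proposition 1, the expected sample average of (10) is at most $(\log J)/\lambda$.

Integrating $\tanh t\ge t/(1+t)$ gives $D_{ij}\ge\log^2(f_i/f_j)/(12\Lambda)$. Also $|Y_{ab}|\le\Lambda$ and $|Y_{ab}|\le|\log(f_o/f_a)|+|\log(f_b/f_a)|$. With $\mu=1/(48\Lambda)$, it follows that $\mu Y_{ab}^2\le(D_{ab}+D_{ao})/2$.

For a fixed pair $(a,b)$, the inequality $e^{-\mu Y-\mu^2Y^2}\le1-\mu Y$ gives

$$\mathbb E\exp\Big(n\mu\big(\mathbb E_zY_{ab}-\hat{\mathbb E}[Y_{ab}+\mu Y_{ab}^2]\big)\Big)\le1.$$

By Jensen's inequality, the expected maximum of $\mathbb E_zY_{ab}-\hat{\mathbb E}[Y_{ab}+\mu Y_{ab}^2]$ over the $J^2$ pairs is at most $2(\log J)/(n\mu)$. Since $\mathbb E_zY_{ab}=F(f)-F(f_o)$, adding the two bounds proves the lemma. $\square$

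SELECT is private because its parts are $\epsilon$-DP and read disjoint records. In its first case $\phi\ge c$ and $L(p_0)=\log2$. Its second case follows from Lemma 11 and (1).

In the third case, (9) gives $\mathbb EV(g)\le CM/N$. We claim that for every $k$,

$$\min\{F(g),F(f_k)\}\le F(u_k)+2V(g)/M.\tag{11}$$

This is clear if $F(g)\le F(u_k)$. Otherwise put $v=(1-1/M)u_k+g/M\in\mathcal U$. Convexity and (2) give $F(v)\le F(u_k)+V(g)/M$. They also give $F(v)\le F(g)$, and hence $\mathbb E_zd(v)\le V(g)$. The cost of clipping is

$$F(f_k)-F(v)=\mathbb E_z\log_+\frac v{64M^2g}\le\mathbb E_z\log_+\frac v{8Mu^*}+\mathbb E_z\log_+\frac{u^*}{8Mg}.$$

For $s\ge8M$ we have $\log(s/(8M))\le s/(8M)$, and $s$ is at most twice each of $s-1-\log s$ and $s+1/s-2$. The cost is thus at most $\mathbb E_z[d(v)+\chi(g)]/(4M)\le V(g)/(2M)$. This proves (11).

Apply Lemma 11 conditionally on $g$. Together with (1) and (11), it bounds the excess risk by $C(\log M)^2/N$, which is at most $C\phi(M,N)$ in this case. $\square$

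### E Proof of Theorem 7

For fixed $\mathcal D_t$, all outputs are post-processing of step 1, which is $\epsilon_s$-DP by Proposition 3. For fixed $\mathcal D_s$, each target record belongs to the input of at most one of steps 3, 4 and 5. That step is $\epsilon_t$-DP for every value of the earlier outputs, by Propositions 3, 4 and 6. This proves privacy.

Condition on the level-0 models, which are independent of $\mathcal D_{t1}$. If $N<8$, both rates are at least $c$ and $p_0$ suffices. Otherwise, halving the sample and adding one model change the rates only by constant factors. Propositions 5 and 6 then give

$$\mathbb EL(p_{M+1})\le\inf_{\boldsymbol\theta}L(p_{\boldsymbol\theta})+C\psi,\qquad \mathbb EL(\bar p)\le\mathbb E\min_{0\le k\le M+1}L(p_k)+C\phi.$$

It remains to check that $\phi\le C\psi$. For $M\le N$, use $\phi\le C(\log M)^2/N\le C\min\{M/N,N^{-1/2}\}$. For $M>N$, use $\phi\le C\min\{1,\sqrt{\log M/N}\}$ and $\log(1+M/\sqrt N)\ge\frac12\log M$.

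The polynomial-time claim follows in the same way from the other two rows of Proposition 5. The cap at one comes from comparison with $p_0$. $\square$

### F Proof of Theorem 8

Both parts use the packing and coupling method (Hardt and Talwar 2010; Acharya, Sun, and Zhang 2021). Suppose two random datasets can be coupled to differ in at most $\nu$ records on average. Markov's inequality and group privacy show that their output laws satisfy

$$Q(E)\le1/t+e^{t\nu\epsilon}Q'(E)\qquad\text{for all events }E\text{ and all }t>0.\tag{12}$$

If a construction uses fewer than $M$ models, we repeat some of them.

**Part (i).** Fix an integer $1\le s\le M/2$, and put
$$A=\lfloor M/s\rfloor,\qquad \kappa=\min\{1,s^2\log A/(64N)\}.$$
Let $\mathbf x\in\{0,1\}^{s\times A}$ have independent entries, each equal to one with probability $1/(2s)$. Model $(b,i)$ gives label $+1$ probability $\kappa x_{b,i}$.

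For $\mathbf j\in[A]^s$, let $P_{\mathbf j}$ give label $+1$ probability
$$f_{\mathbf j}(\mathbf x)=\frac\kappa s\sum_bx_{b,j_b}.$$
This is a mixture of the models. The excess risk of $\bar p$ is therefore an expected KL divergence. It is at least $\|\sqrt{\bar f}-\sqrt{f_{\mathbf j}}\|^2$, where $\bar f=\bar p(\cdot,1)$ and the norm is that of $L^2$ under the law of $\mathbf x$.

The Gilbert–Varshamov bound gives $\mathcal C\subseteq[A]^s$ with minimum distance at least $s/4$ and

$$|\mathcal C|\ge A^se^{-0.563s}(A-1)^{-s/4}\ge A^{s/8}.$$

In particular $|\mathcal C|\ge2$. Take distinct $\mathbf j,\mathbf j'\in\mathcal C$. With probability at least $1/2$, all entries selected by $\mathbf j$ vanish. Independently, with probability at least $1-e^{-1/8}\ge1/9$, some entry selected only by $\mathbf j'$ equals one. Hence $\|\sqrt{f_{\mathbf j}}-\sqrt{f_{\mathbf j'}}\|^2\ge\kappa/(18s)$, and the events
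$$E_{\mathbf j}=\big\{\|\sqrt{\bar f}-\sqrt{f_{\mathbf j}}\|^2<\kappa/(72s)\big\}$$
are disjoint.

Suppose the expected excess risk is at most $\kappa/(576s)$ under every $P_{\mathbf j}$. Then $E_{\mathbf j}$ has probability at least $7/8$ under $P_{\mathbf j}$. Setting all labels to $-1$ changes $n\kappa/(2s)$ records on average, and gives an output law $Q'$ that does not depend on $\mathbf j$. By (12) with $t=8$,

$$1\ge\sum_{\mathbf j\in\mathcal C}Q'(E_{\mathbf j})\ge\tfrac34|\mathcal C|e^{-4N\kappa/s}\ge\tfrac34|\mathcal C|A^{-s/16}\ge\tfrac34|\mathcal C|^{1/2}>1.$$

This is a contradiction, so some $P_{\mathbf j}$ forces excess risk at least

$$c\min\Big\{\frac1s,\ \frac{s\log\lfloor M/s\rfloor}N\Big\}.\tag{13}$$

If $M\le\sqrt N$, take $s=\lfloor M/2\rfloor$. Otherwise put $l=\log(1+M/\sqrt N)$ and take $s=\max\{1,\lfloor\sqrt{N/l}/3\rfloor\}$. Then $s\le\min\{M/2,\sqrt N\}$ and $s\ge\sqrt{N/l}/6$. Also $A^2\ge1+M/s$, so $\log A\ge l/2$. In both cases (13) is at least $c\psi(M,N)$.

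**Part (ii).** For $s=1$ above, the true conditional law is one of the models. Thus (13) gives the lower bound $c\min\{1,(\log M)/N\}$. This proves (ii) when $\min\{M,N/\log M\}<4^8+1$.

Otherwise put

$$A=\Big\lfloor\min\Big\{M,\frac N{\log M}\Big\}\Big\rfloor-1\ge4^8,\qquad s=\Big\lfloor\frac{\log M}{\log(A+1)}\Big\rfloor\ge1,\qquad \tau=\frac{\log A}{32N}.$$

Give mass $\tau$ to each point $(b,i)\in[s]\times[A]$. This is possible because $sA\tau\le1$. Put the remaining mass on one further point, always labeled $-1$.

For $\mathbf j\in\{0,\dots,A\}^s$, label $(b,i)$ positive exactly when $i=j_b$. These $(A+1)^s\le M$ deterministic rules are the models, so the best model has risk zero. Draw the coordinates of $\mathbf j$ independently, each being zero with probability $1/2$ and otherwise uniform on $[A]$.

Fix a block $b$ and all other coordinates. Let $Q_i$ be the output law when $j_b=i$, and let $\pi_i=\bar p((b,i),1)$.

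If $A^{-1}\sum_i\mathbb E_{Q_0}\pi_i\ge A^{-1/2}$, then block $b$ contributes at least $\tau\sqrt A\ge\tau\log A$ to the expected risk when $j_b=0$.

Otherwise, the events $E_i=\{\pi_i\ge A^{-1/4}\}$ satisfy $A^{-1}\sum_iQ_0(E_i)\le A^{-1/4}$. Changing $j_b$ from $0$ to $i$ changes $n\tau$ records on average. By (12) with $t=4$,

$$\frac1A\sum_iQ_i(E_i)\le\frac14+A^{1/8}A^{-1/4}\le\frac12.$$

Outside $E_i$, the loss at the positive point $(b,i)$ is at least $(\log A)/4$. So block $b$ contributes at least $\tau(\log A)/8$ on average over $j_b\ne0$.

In either case its average contribution is at least $\tau(\log A)/16$. Summing over the blocks, some $\mathbf j$ forces expected risk at least

$$\frac{s\log^2A}{512N}\ge c\,\frac{\log M\,\log A}N\ge c\,\phi(M,N).\qquad\square$$
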